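# A Short Proof of the Bayes Error Bound for Permuted Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector of features is observed after a random permutation of its entries, and the permutation is to be identified. Kirshner, Parise, and Smyth proved that if the allowed permutations are equally likely and have a "key" position, then the optimal error rate is at most the Bayes error rate for deciding which feature produced a single value. We give a short, self-contained proof of this theorem in its full generality. The proof constructs no decision rule: it takes the pointwise maximum of the permuted densities and integrates it down to one coordinate. The same step gives a bound that needs no key, and determines exactly which permutation groups satisfy the inequality for all feature distributions.

# 1 Introduction

In some data sets each object comes with a list of measurements, but with no reliable record of which measurement belongs to which feature. Table 1 gives a small instance in which every row has been cyclically shifted. Even when the distribution of the original rows is known, two questions remain: (a) how often can we tell which permutation was applied to a row? and (b) how often can we tell which feature produced one isolated value?

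Table 1: Rows observed after a cyclic shift

| Original row | Observed row | Permutation |
|---|---|---|
| 1.2, 25, 300 | 25, 300, 1.2 | $(2,3,1)$ |
| 0.9, 31, 280 | 0.9, 31, 280 | $(1,2,3)$ |
| 1.1, 28, 310 | 310, 1.1, 28 | $(3,1,2)$ |

In Table 1, recognizing the first observed entry reveals the shift, so we expect (a) to be no harder than (b). The main theorem of Kirshner, Parise, and Smyth [3, Theorem 1] makes this precise, and our purpose is to simplify its proof. Section 2 sets up the model. Section 3 proves the theorem from the definitions and compares the proof with the original. Section 4, which the main proof does not need, applies the same step to other sets of permutations. Section 5 concludes.

The closest earlier work is the proof in the technical report [3], which is the only proof of the theorem we have seen. The model, the notion of a key, and the idea of looking at the key position all come from there. Later work on unknown permutations, for example in feature matching [1] and linear regression [5], treats different models.

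The technique we use is familiar in other settings. Transforming an observation cannot lower the Bayes error [2], and Vogelstein and Priebe [6, Lemma 1] prove a case of this for shuffled graphs by exchanging a minimum with a sum. Our step is that exchange, with a maximum and an integral. Bounding a guessing probability through an object that dominates every hypothesis is also the viewpoint behind conditional min-entropy [4]. Our contribution is to use it to remove the whole construction in [3]. None of these cited results is assumed below.

# 2 The Probabilistic Model

## 2.1 Notation

A row consists of $c$ features, each taking values in a set $\mathrm S$. Integrals over $\mathrm S$ refer to a fixed $\sigma$-finite measure, and integrals over $\mathrm S^c$ to its product. This covers continuous, categorical, and mixed features of any dimension.

For a measurable function $f\ge 0$ on $\mathrm S^c$, let $M_kf$ be its $k$th marginal, the function on $\mathrm S$ obtained by integrating out every coordinate except the $k$th. Taking a marginal preserves inequalities and, by Tonelli's theorem, preserves the total integral.

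## 2.2 Generating a Permuted Row

The original row $(X_1,\dots,X_c)$ has an arbitrary density $p$, so the features may be dependent. We write $p_i=M_ip$ for the density of $X_i$.

Let $\mathcal P=\{\rho_1,\dots,\rho_m\}$ be a set of permutations of $(1,\dots,c)$. One of them, $\rho_j$, is drawn uniformly and independently of the row, and we observe
$$(X_{\rho_j(1)},\dots,X_{\rho_j(c)}).$$
Let $q_j$ be the density of this vector for fixed $j$. Its $k$th entry is $X_{\rho_j(k)}$, so
$$M_kq_j=p_{\rho_j(k)}. \tag{1}$$
As usual, relations between densities are understood almost everywhere.

## 2.3 Inference

The observed row has density $q=\frac1m\sum_j q_j$, and the posterior probability of $\rho_j$ is $q_j/(mq)$ wherever $q>0$. The Bayes-optimal permutation error rate is defined as the average of one minus the largest posterior probability:
$$E_P^\star=\int_{\{q>0\}}q\,\Big(1-\max_j\frac{q_j}{mq}\Big)=1-\frac1m\int_{\mathrm S^c}\max_j q_j. \tag{2}$$

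# 3 Comparison of the Bayes-Optimal Error Rates

In the classification problem, a feature index $i$ is drawn uniformly, one value is drawn from $p_i$, and we must infer $i$. The value has density $p_M=\frac1c\sum_i p_i$, and the Bayes-optimal classification error rate is defined in the same way:
$$E_C^\star=\int_{\{p_M>0\}}p_M\,\Big(1-\max_i\frac{p_i}{c\,p_M}\Big)=1-\frac1c\int_{\mathrm S}\max_i p_i. \tag{3}$$

**Definition 1** ([3]). A position $k$ is a **key** for $\mathcal P$ if each of $1,\dots,c$ occurs exactly once in the list $\rho_1(k),\dots,\rho_m(k)$. In particular, $m=c$.

**Example 1.** Every position is a key for the set of all cyclic shifts. For the set $\{(1,2,3),(2,1,3),(3,2,1)\}$, only position 1 is a key.

**Theorem 1** (Kirshner, Parise, and Smyth). *Suppose that $\mathcal P$ has a key and that its members are equally likely. Then $E_P^\star\le E_C^\star$.*

*Proof.* Let $k$ be a key and put $g=\max_j q_j$. Every $i$ equals $\rho_j(k)$ for some $j$, so (1) gives $p_i=M_kq_j\le M_kg$. Therefore
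$$\int_{\mathrm S}\max_i p_i\;\le\;\int_{\mathrm S}M_kg\;=\;\int_{\mathrm S^c}\max_j q_j .$$
Since $m=c$, the theorem follows from (2) and (3). □

The proof in [3] also starts from (2) and (3), and then takes four further steps:

1. It selects an optimal classifier $I(x)$ for single values.
2. It converts $I$ into a rule $Q(x)$ for choosing a permutation, by solving $\rho_{Q(x)}(k)=I(x)$.
3. It bounds the largest permuted density below by the one that $Q$ selects.
4. It integrates $p$ with its arguments reordered by $\rho_{Q(x_k)}^{-1}$. This order depends on the integration variable $x_k$, so the location of $x_k$ has to be tracked through the inverse permutation.

The proof above runs in the opposite direction. Instead of carrying a decision rule from $\mathrm S$ up to $\mathrm S^c$, it carries an upper bound from $\mathrm S^c$ down to $\mathrm S$. The single function $M_kg$ lies above all the $p_i$ at once, so we never need to know which of them is largest. This removes $I$, $Q$, and the variable reordering of coordinates.

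One could also abbreviate the original argument by appealing to the optimality of the Bayes rule, or to the data processing inequality for Bayes error. Either appeal moves the comparison into a quoted result, and one must still identify the classification problem inside the permutation problem. Here (1) is that identification, and the only inequality used is $q_j\le\max_l q_l$.

As shown in [3], the theorem can fail without a key. The next example uses their set of permutations with a simpler distribution.

**Example 2.** Let $\mathcal P=\{(1,2,3,4),(2,1,3,4),(1,2,4,3),(2,1,4,3)\}$, let $\mathrm S=\{0,1\}$, and let the original row always be $(0,0,1,1)$. All four $q_j$ coincide, so (2) gives $E_P^\star=3/4$, whereas (3) gives $E_C^\star=1/2$.

# 4 Analysis of Permutation Sets without a Key

The inequality $p_i\le M_kg$ holds whenever some permutation places feature $i$ in position $k$, whether or not $k$ is a key. We can therefore add it over positions. The permutations remain equally likely throughout this section.

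## 4.1 General Sets

Say that feature $i$ **reaches** position $k$ if $\rho_j(k)=i$ for some $j$.

**Theorem 2.** *If every feature reaches at least $r$ positions, then*
$$1-E_P^\star\ \ge\ \frac rm\,(1-E_C^\star).$$

*Proof.* Put $g=\max_jq_j$. For each $i$, at least $r$ of the nonnegative functions $M_1g,\dots,M_cg$ lie above $p_i$. Hence $r\max_ip_i\le\sum_{k=1}^c M_kg$. Integrating gives $r\int\max_i p_i\le c\int g$, which by (2) and (3) reads $rc\,(1-E_C^\star)\le cm\,(1-E_P^\star)$. □

**Example 3.** For any nonempty set of cyclic shifts we may take $r=m$, so $E_P^\star\le E_C^\star$. Such a set has a key only if it contains all $c$ shifts.

## 4.2 Groups

For groups, Theorem 2 and the idea of Example 2 give a complete answer.

**Corollary 1.** *Let $\mathcal P$ be a group under composition. Then $E_P^\star\le E_C^\star$ holds for every $\mathrm S$ and every $p$ if and only if no member of $\mathcal P$ other than the identity has a fixed point.*

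*Proof.* The positions reached by feature $i$ form the orbit of $i$. This orbit has $m/s_i$ elements, where $s_i$ is the number of members of $\mathcal P$ that fix $i$. If every $s_i$ equals 1, Theorem 2 applies with $r=m$.

Otherwise some orbit has fewer than $m$ elements, so the number $t$ of orbits satisfies $tm>c$. Let $\mathrm S$ be the set of orbits, with counting measure, and let $X_i$ always equal the orbit of $i$. No member of $\mathcal P$ changes this row, so (2) gives $E_P^\star=1-1/m$. Also $\max_ip_i=1$ at each of the $t$ points of $\mathrm S$, so (3) gives $E_C^\star=1-t/c<E_P^\star$. □

# 5 Conclusions

The bound of Kirshner, Parise, and Smyth follows from one observation: at a key position, the marginal of the maximum of the permuted densities lies above every feature density. This proves their theorem under its original hypotheses without constructing a classifier or a rule for choosing permutations. Adding the same inequality over positions gives a bound for arbitrary sets of permutations and settles the comparison for groups. We have not characterized the sets of permutations, other than groups, for which $E_P^\star\le E_C^\star$ always holds.
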